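# Poisson convergence in the restricted $k$-partitioning problem with almost linearly many groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We divide $N$ independent uniform random numbers into $k$ groups of equal size. The energy of a partition is the $p$-norm of the deviations of the group sums from their mean. For fixed $k$, Bovier and Kurkova proved that the near-optimal partitions obey Poisson statistics. We show that, after a random normalization, the $(k-1)$-th powers of the energies converge to a Poisson process even when $k$ is almost linear in $N$. For $p=1$ this holds for all $k\le N/(20\ln\ln N)$. For $1<p<\infty$ it holds for $k\le cN/\ln N$ with $c<p/(p-1)$. If $k\to\infty$ in these ranges, we also determine the optimal energy up to a factor $1+o(1)$.

## 1. Introduction.

The $k$-partitioning problem asks for a division of $N$ numbers into $k$ groups with nearly equal sums. In the restricted problem all groups have the same size. With random numbers this is a disordered system. Mertens [Mer] and Bauke, Franz and Mertens [BFM] predicted that its lowest energies have the Poisson statistics of the Random Energy Model.

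Borgs, Chayes and Pittel [BCP] proved this for $k=2$, and Bovier and Kurkova [BK1] proved it for the restricted problem with any fixed $k$. Later papers treat higher energies [BCMN, BK2] and perfect partitions of integers [Pi], again with a fixed number of groups. The closest earlier work is [BK1]. We know of no published Poisson limit in which $k$ grows.

Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. Let $k=k(N)\ge2$ divide $N$, and put $m=N/k$. Denote by $\Sigma_N$ the set of partitions of $\{1,\dots,N\}$ into $k$ unlabelled groups of size $m$. For $\sigma\in\Sigma_N$ with group sums $K_1,\dots,K_k$, and for fixed $p\in[1,\infty)$, set
$$Y_\beta(\sigma)=K_\beta-\frac1k\sum_{i=1}^NX_i,\qquad H(\sigma)=\Big(\frac1k\sum_{\beta=1}^k|Y_\beta(\sigma)|^p\Big)^{1/p}.$$
Let $H_{(1)}\le H_{(2)}\le\dots$ be the ordered energies. Our assumption is
$$k\le\frac N{20\ln\ln N}\ \text{ if }p=1,\qquad k\le\frac{cN}{\ln N}\ \text{ for some }c<\frac p{p-1}\ \text{ if }p>1.\tag{1.1}$$

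**Theorem 1.1.** *Assume (1.1). The variables*
$$j(k-1)\ln\big(H_{(j+1)}/H_{(j)}\big),\qquad j=1,2,\dots,$$
*converge in finite-dimensional distributions to independent exponential variables of mean one. Consequently, if $R_N\to\infty$ slowly enough and $\Xi_N=R_NH_{(R_N)}^{1-k}$, then*
$$\sum_{\sigma\in\Sigma_N}\delta_{\Xi_NH(\sigma)^{k-1}}$$
*converges weakly to the Poisson point process on $\mathbb R_+$ with Lebesgue intensity.*

Let $\nu_p$ be the probability density proportional to $e^{-|x|^p/p}$. Its $p$-th absolute moment is one, and its entropy is $\mathfrak h_p=\ln(2p^{1/p}\Gamma(1+1/p))+1/p$.

**Theorem 1.2.** *Assume (1.1) and $k\to\infty$, and put*
$$h_N=\frac{\pi}{\sqrt3}\,e^{-1-\mathfrak h_p}\,N\,k^{-N/(k-1)}.$$
*For each fixed $j$, $H_{(j)}/h_N\to1$ in probability. The empirical distribution of the $Y_\beta/h_N$ in the $j$-th best partition converges weakly, in probability, to $\nu_p$.*

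**Remark: Comparison with fixed $k$.** The theorem of [BK1] concerns the vector of differences of the sums and has a deterministic normalization. Here the dimension of that vector may grow, so we work with its norm, and $\Xi_N$ is random. For bounded $k$ we use one consequence of [BK1]: for each $l$, the ratio $H_{(l)}/(Nk^{-N/(k-1)})$ is bounded in probability. For $k\to\infty$ nothing from [BK1] is needed.

The main difficulty appears when $m<\ln k$. Heuristically, an item belongs to about $e^m$ groups whose sum is accurate enough for an optimal partition. Two near-optimal partitions should then share about $ke^{-m}$ groups, and the second moment of their number is exponentially large in this quantity. Thus the factorial moment criterion of [BK1] is not suited to this range. The same obstruction occurs for perfect matchings in random hypergraphs [FJ, JKV], but here the edges are strongly dependent.

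Section 2 gives a Poisson criterion that involves only pairs of low-lying states. Sections 3 and 4 verify it. Section 5 discusses the values of $k$ that remain open.

Several ideas come from elsewhere. Identifying a Poisson process through an invariance of its gaps is the approach of Ruzmaikina and Aizenman [RA]. Second moments are combined with Jensen's formula in [EM, BLR]. Permanents are used to compute second moments of permutation mixtures in [HN]. Pairs of partitions are classified by connected components in [BBGN].

Constants $C,c>0$ may change from line to line and depend only on fixed parameters. We write "whp" for "with probability tending to one".

## 2. A general extreme value theorem.

Let $X$ be uniform on a cube in $\mathbb R^N$ of side at least one. Let $(P_\sigma)$ be a finite family of linear projections of common rank $n=n(N)\ge1$, whose cardinality tends to infinity. Let $\|\cdot\|$ be a norm with $\|x\|_\infty\le N\|x\|$ and $\|P_\sigma\|\le2$. Put $E_\sigma=n\ln\|P_\sigma X\|$, with ordered values $E_{(1)}\le E_{(2)}\le\dots$.

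**Theorem 2.1.** *Suppose that for all fixed $l$ and $M$, the set $\mathcal L=\{\sigma:E_\sigma\le E_{(l)}+M\}$ satisfies*
$$N^2\max_{\sigma\in\mathcal L}\|P_\sigma X\|\to0,\qquad \frac{\max_{\sigma\ne\tau\in\mathcal L}\|P_\tau P_\sigma X\|}{\min_{\sigma\in\mathcal L}\|P_\sigma X\|}\to0\tag{2.1}$$
*in probability. Then the variables $j(E_{(j+1)}-E_{(j)})$ converge to independent exponential variables of mean one.*

*Proof.* Fix $j<l$ and $t\in\mathbb R$. Let $g=(g_1,\dots,g_{l-1})$ be the vector of gaps, and let $J=J(X)$ index the $j$ lowest energies. Put
$$T_J=\prod_{\sigma\in J}(\mathrm{Id}+\alpha P_\sigma),\qquad \alpha=e^{-t/n}-1,\qquad X'=T_JX,$$
with the product taken in a fixed order. Then $|\alpha|\le C/n$ and $\det T_J=e^{-jt}$.

Every term of degree at least two in $T_J$ ends with two distinct projections from $J$. Hence (2.1) gives, uniformly in $\tau\in\mathcal L$,
$$E_\tau(X')=E_\tau(X)-t\mathbf 1_{\tau\in J}+o(1).$$
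For $\tau\notin\mathcal L$ we have $\|P_\tau X'\|\ge e^{E_{(l)}/n}(e^{M/n}-C/n)$, where $C$ does not depend on $M$. Choosing $M\ge C$ gives $E_\tau(X')\ge E_{(l)}(X)$. Finally $\|X'-X\|_\infty=o(1/N)$, so $X'$ stays in the cube. All this holds on an event of probability $1-o(1)$.

Fix $\eta>0$. On the part of this event where $g_j+t\ge\eta$, we have $J(X')=J(X)$ and $g(X')=g(X)+te_j+o(1)$. So $X\mapsto X'$ is injective there and multiplies volume by $e^{-jt}$. For Borel $B\subset\{g_j+t\ge\eta\}$ and $\varepsilon>0$ we conclude that
$$\mathbb P\big(\mathrm{dist}(g,B+te_j)\le\varepsilon\big)\ge e^{-jt}\,\mathbb P(g\in B)-o(1).$$

Taking $t<0$ gives $\mathbb P(g_j\ge|t|+1)\le e^{-j|t|}+o(1)$, so $g$ is tight. Any limit law $\mu$ satisfies
$$\mu(B+te_j)\ge e^{-jt}\mu(B)\qquad\text{for }B\subset\{g_j+t>0\},$$
first for compact $B$ and then for all Borel $B$. An atom of $g_j$ at zero would produce an atom at every $t>0$, so there is none. Using the inequality with both $t$ and $-t$ now gives equality for $t>0$. Thus $g_j$ is exponential with rate $j$ and independent of the other gaps. ◇

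## 3. Application to number partitioning.

The $Y_\beta$ are homogeneous and invariant under a common shift of the $X_i$. From now on we take $X_i$ uniform on a symmetric interval, with variance $1-s^2$, where $s=N^{-4}$.

The number of partitions of $jm$ items into groups of size $m$ is, by Stirling's formula,
$$b_j=\frac{(jm)!}{j!\,m!^j}=j^{(m-1)j}e^j(2\pi m)^{-(j-1)/2}e^{O(1+j/m)}.\tag{3.1}$$
Put
$$\theta=b_k^{1/(k-1)},\qquad\delta=\sqrt{2\pi m}/\theta,\qquad w_*=\delta e^{-\mathfrak h_p}.$$
Then $\delta\asymp Nk^{-N/(k-1)}$ and $\delta\le Cmk^{1-m}$. If $k,m\to\infty$, then $w_*\sim\sqrt{12}\,h_N$. Both theorems will follow from two propositions.

**Proposition 3.1.** *Assume (1.1) and $k\to\infty$. For every $x>1$ and $\eta>0$, whp some $\sigma$ satisfies $|H(\sigma)/w_*-x|\le\eta$.*

**Proposition 3.2.** *Assume only that $m\to\infty$.*

*(i) If $k$ is bounded, then $\delta/H_{(1)}$ is bounded in probability.*

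*(ii) If $k\to\infty$ and $\varepsilon_N\to0$, then whp, uniformly over all $\sigma$ with $H(\sigma)\le(1+\varepsilon_N)w_*$, the empirical distribution of the $Y_\beta/w_*$ converges to $\nu_p$, together with its $p$-th absolute moment.*

*(iii) Fix $M,\varepsilon>0$. Whp any two distinct $\sigma,\tau$ of energy at most $M\delta$ satisfy*
$$\big||S\cap S'|-|S||S'|/N\big|\le\varepsilon N$$
*for every union $S$ of groups of $\sigma$ and every union $S'$ of groups of $\tau$.*

*Proof of Theorems 1.1 and 1.2.* Passing to subsequences, we may assume that $k$ is constant or tends to infinity.

If $k\to\infty$, Proposition 3.1 with $l$ distinct values of $x$ close to one gives $H_{(l)}\le(1+o(1))w_*$ whp. Proposition 3.2(ii) then proves Theorem 1.2. If $k$ is constant, [BK1] and Proposition 3.2(i) show that $H_{(1)}$ and $H_{(l)}$ are of order $\delta$ in probability.

Let $(P_\sigma x)_i$ be the average of $x$ over the group containing $i$, minus the overall average of $x$. This is a projection of rank $k-1$. For the norm $\|x\|=(N^{-1}\sum|x_i|^p)^{1/p}$ we have $\|P_\sigma\|\le2$ and $\|P_\sigma X\|=H(\sigma)/m$. All energies in $\mathcal L$ are of order $\delta$, which gives the first condition in (2.1).

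Let $\sigma\ne\tau$ be in $\mathcal L$, and let $v$ be constant on the groups of $\sigma$ with $|v|\le1$. By Proposition 3.2(iii) and duality, $N^{-1}\sum_i|(P_\tau v)_i|\le4\varepsilon$. Since $\|P_\tau v\|_\infty\le2$, we get $\|P_\tau v\|\le4\varepsilon^{1/p}$.

Split $P_\sigma X/\|P_\sigma X\|$ into its entries of modulus at most $L$ and a remainder. For large $L$ the remainder vanishes if $k$ is constant, and has uniformly small norm by Proposition 3.2(ii) if $k\to\infty$. Letting $\varepsilon\to0$ and then $L\to\infty$ proves the second condition in (2.1).

Theorem 2.1 now gives the first claim of Theorem 1.1. If $\Gamma_1<\Gamma_2<\dots$ are the points of the Poisson process, the variables $j\ln(\Gamma_{j+1}/\Gamma_j)$ are independent standard exponentials. Thus, for fixed $R$, the vector $(R(H_{(j)}/H_{(R)})^{k-1})_{j\le R}$ converges to $(R\Gamma_j/\Gamma_R)_{j\le R}$. Since $\Gamma_R/R\to1$, a diagonal argument gives the second claim. ◇

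**Informal arguments.** To prove Proposition 3.1 we start with a tolerance for the group sums so wide that the second moment method works, and reduce it in steps. At each step every group is given the smaller tolerance with probability $\lambda$. The weighted count of partitions is then a polynomial in $\lambda$, and second moments bound its derivatives.

A polynomial with controlled derivatives that is not small at $0$ cannot be very small throughout $[1-1/k,1]$. So all but a few groups can be refined, and those few keep their old tolerance. Condition (1.1) makes their total cost negligible.

We now set up the count. The next three lemmas are proved in Section 4. In the first two, $k,m\to\infty$.

Let $\tilde X_i=X_i+s\xi_i$, with independent standard normal $\xi_i$. Then $\tilde X_i$ has variance one. The laws of $X$ and $\tilde X$ differ by $O(Ns)$ in total variation, so it suffices to prove Proposition 3.1 for $\tilde X$. Given a positive function $g$ with $\mathbb Eg(X_1)=1$, let $q_j$ be the density of $\tilde X_1+\dots+\tilde X_j$ under the weight $\prod_{i\le j}g(X_i)$.

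**Lemma 3.3.** *There is an even, 1-Lipschitz such function $g=1+O(1/m)$ for which $g\,q_{m-1}$ is constant on the support of $X_1$. Moreover $q:=q_m(0)\sim(2\pi m)^{-1/2}$, and $Q(x):=q_m(\sqrt m\,x)/q$ converges to $e^{-x^2/2}$ uniformly, together with two derivatives.*

Fix $A$, and let $\mathcal A=\{|\sum_i\tilde X_i|\le A\sqrt N\}$ and $\mu=q^k\sqrt{2\pi N}/k$. For bounded $F$ supported in $[-N^{-30},N^{-30}]^k$, define
$$Z[F]=\frac{\mathbf 1_{\mathcal A}}{\mu}\prod_{i=1}^Ng(X_i)\ \mathbb E_\sigma\int F(\tilde K_1-t,\dots,\tilde K_k-t)\,dt.$$
Here $\sigma$ is a uniform labelled partition, and the $\tilde K_\beta$ are its sums for $\tilde X$. Under the weight these sums are independent with density $q_m$. Lemma 3.3 therefore gives, uniformly in $F\ge0$,
$$\mathbb EZ[F]=(\mathbb P(\mathcal A)+o(1))\int F.\tag{3.2}$$

Fix $x>1$ and put $\bar w=xw_*$. Let $\kappa^0$ be $\nu_p$ conditioned on $[-L,L]$, with $L$ so large that its entropy $\mathfrak h$ satisfies $\bar we^{\mathfrak h}\ge e^{3c_1}\delta$ for some $c_1>0$. Put
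$$\ell=\ln k,\qquad\rho=\ell^2,\qquad j_*=\lfloor k/\ell^{11}\rfloor.$$
Let $\kappa$ be the convolution of $\kappa^0$ with the uniform densities on $[-1/(i\ell^2),1/(i\ell^2)]$ for $1\le i\le k$. This standard smoothing [Hö, §1.3] enlarges the support by $O(1/\ell)$. Write $\kappa_w(y)=\kappa(y/w)/w$.

For $w\ge\bar w$ and $\lambda\in[0,1]$, let $F_\lambda$ be a product of $k$ one-dimensional densities. Each factor is either a fixed $\kappa_v$ or equals $(1-\lambda)\kappa_{\rho w}+\lambda\kappa_w$. All widths that occur must lie in $[w,k\bar w]$. Note that $k\bar w\le N^{-40}$ for large $N$. Put $F_{\lambda,j}=\partial_\lambda^jF_\lambda/j!$.

**Lemma 3.4.** *Let $\varepsilon>0$ be fixed and small enough, and put*
$$d=e^{(1-3\varepsilon)m},\qquad G(w)=\frac{\ell^2k\delta}{wd}.$$
*Uniformly over these products and over $0\le j\le j_*$,*
$$\mathbb E|Z[F_{\lambda,j}]|\le C4^{-j}e^{G(w)}.$$
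*If $G(w)\to0$, then $Z[\kappa_w^{\otimes k}]-\mathbf 1_{\mathcal A}\to0$ in probability.*

**Lemma 3.5.** *Let $\gamma\ge1$, and let $P$ be a polynomial with $|P|\le e^\gamma$ on the disc $|\lambda|\le3$ and $|P(0)|\ge e^{-\gamma}$. Then $\max_{[1-1/k,1]}|P|\ge e^{-C\gamma\ln k}$.*

*Proof of Proposition 3.1.* By (1.1) we can choose $\varepsilon$ so small that
$$d\ge\ell^{18}k^{1-1/p}.\tag{3.3}$$
Let $i_*\ge0$ be the least integer with $G(\rho^{i_*}\bar w)\le1/\ell$. Put $w_i=\rho^{i_*-i}\bar w$ and $\gamma_i=\ell\rho^i$. If $i_*\ge1$, then
$$\rho^{i_*}\le C\ell^5k/d,\qquad i_*\le\ell,\qquad\gamma_{i_*}=o(j_*),\qquad G(w_i)\le\gamma_{i-1}\quad(i\ge1).\tag{3.4}$$

A *stage-$i$ density* is a product with $n_j$ factors $\kappa_{w_j}$ for each $j<i$, and all other factors equal to $\kappa_{w_i}$. The order of the factors does not affect $Z$, so there are at most $(k+1)^i$ such densities to consider.

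We claim that, on $\mathcal A$ and outside an event of probability $o(1)$, every stage $i\le i_*$ has a density $\Phi$ with
$$Z[\Phi]\ge e^{-\gamma_i},\qquad n_j\le\gamma_{j+1}\quad(j<i).\tag{3.5}$$
For $i=0$ this is the last assertion of Lemma 3.4.

Let $i\ge1$. In a stage-$(i-1)$ density, replace each factor $\kappa_{w_{i-1}}$ by $(1-\lambda)\kappa_{w_{i-1}}+\lambda\kappa_{w_i}$. Write $Z(\lambda)$ for the resulting value of $Z$, and $P$ for its Taylor polynomial of degree $j_*-1$ at zero. The remainder on $[0,1]$ is at most $j_*\int_0^1|Z[F_{\lambda,j_*}]|\,d\lambda$.

Apply Lemma 3.4, (3.2) and Markov's inequality, noting that $(k+1)^{i+1}\le e^{3\gamma_{i-1}}$. With probability $1-O(1/k)$, for all stage-$(i-1)$ densities and all stage-$i$ densities $\Phi$,
$$\max_{|\lambda|\le3}|P|\le e^{4\gamma_{i-1}},\qquad\max_{[0,1]}|Z-P|\le3^{-j_*}e^{4\gamma_{i-1}},\qquad Z[\Phi]\le e^{4\gamma_{i-1}}.$$
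Since $i_*\le\ell$, whp this holds at every stage.

Now start from the density given by (3.5) at stage $i-1$. As $\gamma_i=\ell^2\gamma_{i-1}=o(j_*)$, Lemma 3.5 provides $\lambda\ge1-1/k$ with $Z(\lambda)\ge e^{-\gamma_i/2}$.

The number $Z(\lambda)$ is an average of values $Z[\Phi]$ at stage $i$, in which $n_{i-1}$ is binomial with mean at most one. The terms with $n_{i-1}>\gamma_i$ contribute at most $e^{4\gamma_{i-1}}/\lceil\gamma_i\rceil!\le e^{-\gamma_i}$. So one of the other terms satisfies (3.5), which proves the claim.

Consider a stage-$i_*$ density $\Phi$ obeying these bounds on the $n_j$. It has $k-o(k)$ factors $\kappa_{\bar w}$. Let $\mathcal G$ be the set of $y$ for which, over these coordinates, the averages of $y_\beta/\bar w$ and of $|y_\beta/\bar w|^p$ are within a fixed $\eta'>0$ of their expectations. Hoeffding's inequality gives $\int_{\mathcal G^c}\Phi\le e^{-ck}$.

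By (3.2) and a union bound, whp $Z[\Phi\mathbf 1_{\mathcal G^c}]\le e^{-ck/2}$ for all these $\Phi$. Since $\gamma_{i_*}=o(k)$, the density from (3.5) has $Z[\Phi\mathbf 1_{\mathcal G}]>0$. Hence some partition has sums $\tilde K_\beta=t+y_\beta$ with $y\in\mathcal G\cap\operatorname{supp}\Phi$.

By (3.3) and (3.4), the remaining coordinates contribute to $\sum|y_\beta/\bar w|^p$ at most
$$C\sum_{j<i_*}\gamma_{j+1}\rho^{(i_*-j)p}\le C\ell^4(\ell^5k/d)^p=o(k).\tag{3.6}$$
For large $L$ and small $\eta'$, the energy of this partition is therefore within $\eta w_*$ of $\bar w$. Letting $A\to\infty$ completes the proof. ◇

## 4. Proofs of Proposition 3.2 and of Lemmas 3.3, 3.4, 3.5.

Two partitions $\sigma,\tau$ define a bipartite multigraph $\Gamma$. Its vertices are their groups, and each item is an edge joining the two groups that contain it. Let its components have $k_1\ge\dots\ge k_r$ vertices on each side. They induce a set partition $\pi$ of the groups of $\sigma$.

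For fixed $\sigma$ and $\pi$ and uniform $\tau$, the probability that the items of each part of $\pi$ form a union of groups of $\tau$ is
$$\frac1{b_k}\prod_ib_{k_i}=\theta^{1-r}\prod_iu_{k_i},\qquad u_j:=b_j\theta^{1-j}.\tag{4.1}$$
Note that $u_1=u_k=1$. Fix $\varepsilon\in(0,1/100)$. We say that $\pi$ is of

- *type I* if $k_1\ge(1-\varepsilon)k$;
- *type III* if at least $(1-\varepsilon)k$ of its parts are singletons;
- *type II* otherwise.

**Lemma 4.1.** *Let $m\to\infty$ and fix $C$. For large $N$:*

*(a) $\sum_{2\le j\le(1-\varepsilon)k}\binom kj(Cm)^je^{\varepsilon mj/10}u_j\le1$.*

*(b) The sum of $\prod_{k_i\ge2}(Cm)^{k_i}u_{k_i}$ is at most $e^{1-\varepsilon^2N/10}$ over type II, and at most $e$ over type III. The sum of $\prod_iu_{k_i}$ over type I is $e^{O(k)}$.*

*(c) If $k\to\infty$, then $u_{k-n}\le e^{-(1-2\varepsilon)mn}$ for $n\le\varepsilon k$.*

*Proof.* Put $f(x)=x\ln x/(x-1)$, so that $f'(x)\ge1/(2x)$ for $x>1$. By (3.1), for $2\le j\le k$,
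$$\ln u_j=-(m-1)(j-1)(f(k)-f(j))+O(j)\le-\tfrac14(m-1)j\ln(k/j)+O(j).$$
With $\binom kj\le(ek/j)^j$ this gives (a).

If a set of size $j$ has weight $a_j\ge0$, the sum over families of distinct subsets of the product of their weights is at most $\exp\sum_j\binom kja_j$. This and (a) give (b). For type II we use that the parts of size at least two cover more than $\varepsilon k$ groups.

Finally, $b_i/b_{i-1}=\binom{im-1}{m-1}\ge(i-1)^{m-1}e^{m-o(m)}$, and $\theta=k^{m-1}e^{o(m)}$ when $k\to\infty$. Since $u_{k-n}=\theta^nb_{k-n}/b_k$, (c) follows. ◇

*Proof of Proposition 3.2.* By the local limit theorem, the density of a group sum is at most $\bar q=(1+o(1))(2\pi m)^{-1/2}$. So $(Y_1,\dots,Y_{k-1})$ has density at most $k\bar q^{k-1}$. Since $b_k\bar q^{k-1}=((1+o(1))/\delta)^{k-1}$, Markov's inequality gives (i).

If $H(\sigma)\le(1+\varepsilon_N)w_*$, then $\prod_{\beta<k}\nu_p(Y_\beta/w_*)\ge e^{-k\mathfrak h_p-o(k)}$. Consider those $\sigma$ for which, in addition, the empirical distribution function is at a fixed positive distance from that of $\nu_p$. Their expected number is at most $e^{o(k)}$ times the probability of such a deviation for $k-1$ independent samples from $\nu_p$. This probability is at most $e^{-ck}$, so weak convergence follows. The $p$-th moments converge by Fatou's lemma and the energy bound. This proves (ii).

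For (iii), delete one sum of $\tau$ from each component of $\Gamma$. The remaining $2k-r$ sums are a unimodular function of the variables on a spanning forest, given the other variables. Their joint density is therefore at most one.

If both energies are at most $M\delta$, one of these sums is within total distance $Ck\delta$ of all the others. This has probability at most $mC^k\delta^{2k-r-1}$. So the expected number of such pairs with $\Gamma$ in a given class is at most
$$(Cm)^{2k}\,\mathbb E_\tau[\theta^{r-1};\ \Gamma\text{ in the class}].$$
The prefactor is $e^{o(N)}$. Hence (4.1) and Lemma 4.1(b) exclude type II.

For type I, condition on the event in (4.1). Then $\tau$ is uniform on the items of the largest part. By the hypergeometric tail bound, the probability that some pair of unions in this part has an intersection deviating from its mean by $\varepsilon N$ is at most $2\cdot4^ke^{-2\varepsilon^2N}$. Lemma 4.1(b) excludes such pairs. The other parts contain at most $\varepsilon N$ items, so the required inequality holds with $C\varepsilon$ in place of $\varepsilon$.

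A distinct pair of type III has a component with $2\le j\le k/100$ groups on each side. We count these components directly. Take $2j-1$ of their sums together with $k^{-1}\sum_iX_i$. The joint density is at most $k$, because some item lies outside the component. These sums must be within total distance $Ck\delta$ of $k^{-1}\sum_i X_i$. By (3.1) and $\delta\le Cmk^{1-m}$, the expected number of such components is at most
$$\binom N{jm}b_j^2\cdot CN\Big(\frac{Ck\delta}j\Big)^{2j-1}\le k^m\Big(\frac{3j}k\Big)^{(m-4)j}.$$
These bounds decrease geometrically in $j$, and their sum is at most $C(36/k)^{m-8}$. This tends to zero, because the case is empty unless $k\ge200$. ◇

*Proof of Lemma 3.3.* Consider the compact convex set of even, 1-Lipschitz functions $g$ on the support of $X_1$ with $1/2\le g\le2$ and $\mathbb Eg(X_1)=1$. Uniformly on this set, $\varphi(a)=\mathbb E[g(X_1)e^{ia\tilde X_1}]$ satisfies
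$$|\varphi(a)|\le e^{-c\min(a^2,1)},\qquad|\varphi(a)|+|\varphi'(a)|\le C/|a|.\tag{4.2}$$
Fourier inversion gives the local limit theorem with two derivatives. In particular $q_{m-1}(0)\ge cm^{-1/2}$ and $|q_{m-1}''|\le Cm^{-3/2}$.

Since $q_{m-1}$ is even, the normalized multiple of $1/q_{m-1}$ equals $1+O(1/m)$ on the support of $X_1$, with derivative $O(1/m)$. This defines a continuous map of our set into itself, and Schauder's theorem gives a fixed point. Its tilted variance is $1+O(1/m)$, which gives the remaining claims. ◇

The next lemma computes the second moment on a connected component. For two partitions of $jm$ items with connected $\Gamma$, consider $2j-1$ of their sums for $\tilde X$, under the weight $\prod g(X_i)^2$. Let $f_\Gamma(t)$ be their joint density at $(t,\dots,t)$. For independent uniform partitions put
$$D_j(t)=\mathbb E[f_\Gamma(t);\ \Gamma\text{ connected}].$$

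We shall use the following fact twice. Conditionally on $X$, delete one sum from each component of any $\Gamma$. The remaining sums are Gaussian, and up to signs their covariance matrix is $s^2$ times a reduced graph Laplacian. Hence
$$\text{all its eigenvalues are at least }s^2/(2k)^2.\tag{4.3}$$

**Lemma 4.2.** *Let $k,m\to\infty$. Then $D_1\le(1+o(1))q$ and $D_j\le C^j$. Uniformly for $k/2\le j\le k$ and bounded $T=t\sqrt{j/m}$,*
$$D_j(t)\le(1+o(1))\sqrt{2\pi jm}\;e^{-T^2/2}q^{2j}.$$

*Proof.* We have $\mathbb Eg^2=1+O(m^{-2})$. The first two bounds thus follow from the local limit theorem and from the spanning tree argument used above. For the third we only use $s\asymp N^{-4}$, so we may take $j=k$.

*Step 1: a Gaussian representation.* Let $\Omega=N^{20}$ and $\Lambda(a)=(1-|a|/\Omega)_+$. Let $\phi\ge0$ be the Fejér density with Fourier transform $\Lambda$, and put
$$Z_t=\prod_ig(X_i)\ \mathbb E_\sigma\prod_\beta\phi(\tilde K_\beta-t).$$
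In $\mathbb EZ_t^2$ keep only connected pairs and arguments of $\phi$ smaller than $N^{-15}$ in modulus. By (4.3), the conditional density of the sums is constant there up to a factor $1+o(1)$. The omitted mass of $\phi$ is $O(N^{-5})$, and $\sup\phi^{*(2k-1)}\le2\phi^{*2k}(0)$. Hence
$$\mathbb EZ_t^2\ge(1-o(1))\,D_k(t)\,\frac1{2\pi}\int\Lambda^{2k}.\tag{4.4}$$

Let $z$ be the complex isonormal Gaussian process on the square-integrable functions of $(X_1,\tilde X_1)$. We drop the index 1 and put $e_a=g(X)e^{ia\tilde X}$. The inner product of two symmetrized $N$-fold tensor products is a permanent divided by $N!$. Fourier inversion and Wick's formula therefore give
$$\mathbb EZ_t^2=\frac{\mathbb E|\Theta|^{2k}}{N!},\qquad\Theta=\frac1{2\pi}\int\Lambda(a)e^{-iat}z(e_a)^m\,da.$$
By (4.4) it remains to prove
$$\mathbb E|\Theta|^{2k}\le(1+o(1))\,N!\,q^{2k}\sqrt{N/2\pi}\;e^{-T^2/2}\int\Lambda^{2k}.\tag{4.5}$$
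The right side is $N!\,e^{o(N)}$.

*Step 2: localization at one frequency.* For $a_0$ in the grid $N^{-1}\mathbb Z\cap[-2\Omega,2\Omega]$, put $z'(f)=z(e^{ia_0\tilde X}f)$. This process has the law of $z$. Define
$$z_0=z'(1),\qquad z_1=z'(\tilde X),\qquad z^\perp(f)=z'(\Pi f),$$
where $\Pi$ projects onto the orthogonal complement of $1$ and $\tilde X$. These three objects are independent. With $\omega(a)=a^2+1/m$, set
$$R_1=\sup_a\frac{|z^\perp(e_a)|}{\omega(a)}+N^2\sum_\pm|z^\perp(e^{\pm i\tilde X/N})|+s^{-1}\big|z^\perp\big(g(X)q_{m-1}(\tilde X)\big)\big|,$$
$$R_2=\|z^\perp(e_\cdot)\|_{L^m(-3\Omega,3\Omega)},\qquad R_3=\|z(e_\cdot)\|_{L^{100}(-\Omega,\Omega)},\qquad R_4=\sup_{|a|\le\Omega}|z(e_a-e^{i[a]\tilde X})|,$$
where $[a]$ is the grid point nearest to $a$.

The functions $\Pi e_a$ and $\Pi\partial_ae_a$ have norm $O(1/m)$ at $a=0$. Taylor's formula and Sobolev's inequality on unit intervals then bound the mean of the first term of $R_1$. The second term has bounded mean by Taylor's formula, and the third by Lemma 3.3. Gaussian moment and entropy bounds apply to $R_2,R_3,R_4$, and we obtain
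$$\mathbb ER_1\le C,\qquad\mathbb ER_2\le C\sqrt m\,\Omega^{1/m}=o(\sqrt Nk^{-1/3}),\qquad\mathbb ER_3\le CN^{1/5},\qquad\mathbb ER_4\le C\sqrt{\ln N}.$$
By Gaussian concentration, each $R_i$ has sub-Gaussian tails about its mean. The scale is $O(1)$ for $R_1,R_2,R_3$ and $O(1/m)$ for $R_4$. For $R_2$ and $R_3$ this uses Plancherel's theorem and the bounded density of $\tilde X$. In particular $\|R_3\|_{2N}\le C\sqrt N$ and $\|R_4\|_{2N}=o(\sqrt N)$.

Choose the grid point maximizing $|z_0|$. Call the outcome *good* if at this point
$$\big||z_0|^2/N-1\big|\le\epsilon,\qquad|z_1|+R_1+R_2\le\epsilon\sqrt N.$$
At a fixed grid point $\mathbb E|z_0|^{2N}=N!$, and under the weight $|z_0|^{2N}$ the variable $|z_0|^2$ has the Gamma$(N+1)$ law. A union bound over the grid gives $\mathbb E[|z_0|^{2N};\text{not good}]\le N!\,e^{-cN}$ for fixed $\epsilon$.

Since $|\Theta|\le(|z_0|+R_4)^{m-100}R_3^{100}$, Hölder's inequality gives
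$$\mathbb E[|\Theta|^{2k};\text{not good}]\le N!\,e^{-cN}C^k.$$
This is negligible in (4.5), and remains so if $\epsilon\to0$ slowly enough. From now on the outcome is good and $\epsilon=o(1)$.

Put $\varphi_1=-i\varphi'$ and $W(a)=z^\perp(e_a)/z_0$. Then
$$z'(e_a)/z_0=\varphi(a)+(z_1/z_0)\varphi_1(a)+W(a).$$
If $|a_0|\ge3\Omega/2$, (4.2) gives $|\Theta|^{1/m}=o(\sqrt N)$, which is again negligible. Otherwise we compare $|z_0|$ with its values at the two neighbouring grid points. There
$$z'(e^{\pm i\tilde X/N})/z_0=1-\frac{1+o(1)}{2N^2}\pm\frac{iz_1}{Nz_0},$$
and the real part is at most one. Hence
$$|\operatorname{Im}(z_1/z_0)|\le(1+o(1))/(2N).\tag{4.6}$$

*Step 3: expansion around that frequency.* Put
$$v=\operatorname{Re}(z_1/z_0),\qquad\eta=|v|+R_1/|z_0|+\sqrt m/N=o(1),\qquad x=(t-mv)/\sqrt m,$$
and let $\zeta(a)=e^{-iav}z'(e_a)/z_0-\varphi(a)$. Then
$$|\Theta|=|z_0|^m\Big|\frac1{2\pi}\int\Lambda(a_0+a)e^{-ia\sqrt m\,x}(\varphi+\zeta)^m\,da\Big|.$$
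We have $|\varphi_1-ia\varphi|\le C\omega$ and $|\varphi_1|\le C|a|\le C\sqrt m\,\omega$. Together with (4.6) these give
$$|\zeta|\le C\eta\omega,\qquad\zeta=(z_1/z_0)\varphi_1-iav\varphi+W+O\big(\eta^2(1+|a|)\omega\big).\tag{4.7}$$

Expand $(\varphi+\zeta)^m$ to first order in $\zeta$. Replacing $\Lambda(a_0+a)$ by $\Lambda(a_0)$ in the first two terms costs $O(q/\Omega)$. After division by $q\Lambda(a_0)$, the term $\varphi^m$ gives $Q(x)$, and the linear term gives
$$\frac m{2\pi q}\int e^{-ia\sqrt m\,x}\varphi^{m-1}\zeta\,da.$$
By (4.7), this function of $x$ and its derivative are $O(\eta)$. At $x=0$ the first two terms of $\zeta$ in (4.7) integrate to zero by parity. The term $W$ gives $(m/q)\,z^\perp(g(X)q_{m-1}(\tilde X))/z_0=O(m^{3/2}s)$. So the value at zero is $O(\eta^2+N^{-5/2})$.

For the remainder of the expansion, fix a large constant $C_0$. If $|a|\le C_0$, the remainder is at most $C\eta^2m^2\omega^2e^{-cma^2}$. If $|a|>C_0$ and $|W(a)|\le|a|^{-1/2}/2$, it is at most $C\eta^2m^2\omega^2|a|^{1-m/2}$. In the remaining case $|\varphi|+|\varphi_1|\le|W|$ by (4.2), and the remainder is at most $(3|W|)^m$.

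Integrating, and using $\Lambda(a_0+a)\le\Lambda(a_0)+|a|/\Omega$, we find
$$|\Theta|\le q|z_0|^m\big(\Lambda(a_0)Q_*+\mathcal E\big),\tag{4.8}$$
where
$$Q_*=Q(x)+C\eta\min(|x|,1)+C\eta^2,\qquad\mathcal E=CN^{-5/2}+C\sqrt m\,(3R_2/|z_0|)^m.$$
Lemma 3.3 gives $Q(x)\le1-c\min(x^2,1)$, and hence $Q_*\le1+C\eta^2$.

*Step 4: summation.* We now sum over all grid points $a_0$, keeping only the good conditions and (4.6). Write $z_1|z_0|/z_0=\alpha_1+i\alpha_2$. The $\alpha_i$ are independent $N(0,1/2)$ variables, independent of $z_0$ and $z^\perp$.

Condition (4.6) confines $\alpha_2$ to an interval of probability $(1+o(1))(\pi N)^{-1/2}$. The right side of (4.8) does not involve $\alpha_2$.

Next, $k\eta^2\le C(\alpha_1^2+R_1^2)/m+o(1)$, so $e^{Ck\eta^2}$ has a bounded second moment. Also $\sqrt k\,x=T-(1+o(1))\alpha_1$. Uniformly in the allowed $z_0$, it follows that
$$\mathbb E[Q_*^{2k}\mid z_0]\le\mathbb Ee^{-(T-\alpha_1)^2}+o(1)=2^{-1/2}e^{-T^2/2}+o(1).$$

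If $R_2\le\sqrt Nk^{-1/3}$, then $\mathcal E=o(k^{-2})$, and
$$(\Lambda(a_0)Q_*+\mathcal E)^{2k}\le\Lambda(a_0)^{2k}Q_*^{2k}+o(1/k)\,e^{Ck\eta^2}.$$
The last term is negligible because $\int\Lambda^{2k}\asymp\Omega/k$.

If $R_2>\sqrt Nk^{-1/3}$, goodness still gives $2k\mathcal E\le1+o(1)R_2^2$. By concentration of $R_2$, this case contributes at most $N!\,q^{2k}e^{-cN^{1/3}}$.

Finally $\sum_{a_0}\Lambda(a_0)^{2k}\sim N\int\Lambda^{2k}$. Multiplying these factors gives (4.5). ◇

*Proof of Lemma 3.4.*

*Step 1: the contribution of a pair.* Let $C_i$ and $C_i'$ be the labels of $\sigma$ and of $\tau$ in the $i$-th component of $\Gamma$. Writing $\delta_0$ for the Dirac mass, define
$$B_\Gamma(F,F')=\iiint F(y)F'(y')\prod_{i=1}^r\delta_0\Big(\sum_{C_i}y_\beta-\sum_{C_i'}y_\beta'-k_it\Big)\,dt\,dy\,dy'.$$
In Fourier variables,
$$B_\Gamma(F,F')=(2\pi)^{1-r}\int\delta_0\Big(\sum_ik_ia_i\Big)\hat F(a)\hat F'(-a)\,da_1\cdots da_r,\tag{4.9}$$
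where $a$ takes the value $a_i$ on $C_i$ and on $C_i'$. If $\Phi'$ is a product of probability densities bounded by $C/w$, integrating first over $y'$ and $t$ gives
$$B_\Gamma(|F|,\Phi')\le\|F\|_1(C/w)^{r-1}/k_1.\tag{4.10}$$

Given $X$, the mean of the sums is independent of the centred sums. Evaluate the conditional Gaussian density of the sums at the point with mean $t$ and with the centred parts of $y$ and $y'$. Its integral over $|kt|\le A\sqrt N$ has the form
$$J_\Gamma\exp\big(b\cdot\mathsf y-\mathsf y\cdot\mathsf M\mathsf y/2\big)=J_\Gamma\,\mathbb E_Ue^{iU\cdot\mathsf y},\qquad\mathsf y=(y,y').$$
Here $J_\Gamma\ge0$ is its value at $\mathsf y=0$, and $U$ is a real Gaussian vector of covariance $\mathsf M$, shifted by $-ib$. By (4.3), $|b|,\|\mathsf M\|\le N^{12}$.

Let $I_\Gamma(F,F')$ be $B_\Gamma(F,F')$ with $\mathbb E_Ue^{iU\cdot\mathsf y}$ inserted in the integrand. Then
$$\mathbb E\big[Z[F]Z[F']\big]=\mu^{-2}\,\mathbb E_{\sigma,\tau}\mathbb E_X\Big[\prod_ig(X_i)^2\,J_\Gamma\,I_\Gamma(F,F')\Big].$$
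Because the supports are so small, $|I_\Gamma(F,F')|\le(1+o(1))B_\Gamma(|F|,|F'|)$.

By (4.1), the total weight multiplying $I_\Gamma$ for a given $\pi$ is
$$\mathcal W(\pi)=\mu^{-2}\theta^{1-r}\prod_iu_{k_i}\int_{|kt|\le A\sqrt N}\prod_iD_{k_i}(t)\,dt.$$
Put $n=k-k_1$. Lemma 4.2 gives
$$\mathcal W(\pi)\le\begin{cases}k\,(\mathbb P(\mathcal A)+o(1))&\text{if }r=1,\\ Ck\,\delta^{r-1}(Cm)^n\prod_iu_{k_i}&\text{for type I},\\ e^{o(k)}\delta^{r-1}\prod_{k_i\ge2}(Cm)^{k_i}u_{k_i}&\text{for all }\pi.\end{cases}\tag{4.11}$$

*Step 2: cancellation for type I.* Write $F=F_{\lambda,j}$. It is a signed sum of at most $(2k)^j$ product densities, and $(8k)^{2j}=e^{o(k)}$. We claim that for type I
$$|I_\Gamma(F,F)|\le C^{n+1}16^{-j}(\ell^2/w)^{r-1}/k.\tag{4.12}$$
If $n>k/\ell^9$, then $(8k)^{2j}\le e^n$, and (4.10) suffices.

Let $n\le k/\ell^9$. The event $|U|>N^{14}$ has probability at most $e^{-N^2}$, so (4.10) handles it as well. On its complement we use (4.9), with the frequencies shifted by $U$. Put
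$$\psi(x)=\min_{0\le b\le k}(2b\ell^2/|x|)^b.$$
Then $\int\psi\le C\ell^2$, and $|x|^b\psi(x)\le b!\,(2e\ell^2)^b$ for $b\le k$.

By the construction of $\kappa$, every undifferentiated factor satisfies
$$|\hat F_\beta(a+U_\beta)|\le\min\big(1+N^{-19},\,2\psi(wa)\big).$$
A differentiated factor is $\chi=\kappa_w-\kappa_{\rho w}$, which is even and has integral zero. So
$$|\hat\chi(a+U_\beta)|\le\min\big(C(\rho wa)^2+CN^{-40},\,4\psi(wa)\big).$$
We use the first bounds in the largest component and the second bounds elsewhere. Put
$$\Psi=\prod_{i\ge2}\psi(wa_i)^{k_i},\qquad V=w\sum_{i\ge2}k_i|a_i|.$$
The constraint in (4.9) gives $w|a_1|\le2V/k$.

Suppose that $b$ derivatives fall in the largest component. There are at most $\binom n{j-b}k^b/b!$ ways to place all $j$ derivatives, and $\binom n{j-b}\le5^n4^{b-j}$. Hence the product of the two transforms in (4.9) is at most
$$C^{n+1}16^{-j}\,\Psi^2\sum_{b\le2j}\frac{(C\rho^2V^2/k)^b}{b!}.$$
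Regard $V$ as a sum of $n$ terms, one for each group outside the largest component. The multinomial formula and the bound on $|x|^b\psi(x)$ give $V^{2b}\Psi\le(2e\ell^2(n+2b))^{2b}$.

Since $n+b\le3k/\ell^9$ and $\rho=\ell^2$, one factor $\Psi$ times the last sum is at most
$$\sum_{b\le2j}\frac{(C\ell^8(n+b)^2/k)^b}{b!}\le\sum_b\frac{((n+b)/10)^b}{b!}\le2e^n.$$
Integrating the other factor $\Psi$ gives at most $(C\ell^2/w)^{r-1}/k_1$. This proves (4.12).

*Step 3: truncation.* For each product density $\Phi=\prod\Phi_\beta$ in the expansion of $F$, let
$$\mathcal T_\Phi=\Big\{y:\ \prod_{\beta\in S}\delta\,\Phi_\beta(y_\beta)\le e^{-c_1k}\ \text{ whenever }|S|\ge(1-2\varepsilon)k\Big\}.$$
Choose $\alpha>0$ with $\int(\kappa^0)^{1+\alpha}\le e^{-\alpha(\mathfrak h-c_1)}$. Convolution and mixing do not increase $L^{1+\alpha}$ norms, and all widths are at least $\bar w$. Therefore $\int\Phi_\beta(\delta\Phi_\beta)^\alpha\le e^{-2\alpha c_1}$.

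For small $\varepsilon$, Markov's inequality and a union bound over $S$ give $\int_{\mathcal T_\Phi^c}\Phi\le e^{-ck}$. Form $F^\flat$ by replacing every $\Phi$ by $\Phi\mathbf 1_{\mathcal T_\Phi}$. By (3.2),
$$\mathbb E|Z[F]-Z[F^\flat]|\le4^{-j}e^{-ck/2}.$$
By (4.10), the bound (4.12) also holds for $F^\flat$.

*Step 4: the sum over $\pi$.* By (4.11), (4.12) and Lemma 4.1(a),(c), type I contributes to $\mathbb EZ[F^\flat]^2$ at most
$$C16^{-j}\exp\Big(\frac{\ell^2\delta}w\sum_{1\le b\le\varepsilon k}\binom kbd^{-b}u_b\Big)\le C16^{-j}e^{2G(w)}.$$
The terms with $r>1$ contribute at most $C16^{-j}(e^{2G(w)}-1)$.

By (4.10), (4.11) and Lemma 4.1(b), type II contributes at most $16^{-j}e^{-cN}$.

For type III, set one singleton aside and integrate over $y'$ in the definition of $B_\Gamma$. The other singletons are controlled by $\mathcal T_{\Phi'}$, and each larger component gives at most $C/\delta$. The factor set aside integrates to one in $t$. Hence
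$$B_\Gamma(\Phi,\Phi'\mathbf 1_{\mathcal T_{\Phi'}})\le\delta^{1-r}e^{-c_1k}\prod_{k_i\ge2}C.$$
By (4.11) and Lemma 4.1(b), type III contributes at most $16^{-j}e^{-ck}$. The Cauchy–Schwarz inequality now gives the first assertion.

Finally, let $j=0$ and $G(w)\to0$. Only $r=1$ contributes in the limit, and there $I_\Gamma\le(1+o(1))/k$. So $\mathbb EZ[F^\flat]^2\le\mathbb P(\mathcal A)+o(1)$. Also $\mathbb EZ[F^\flat]=\mathbb P(\mathcal A)+o(1)$, and $Z[F^\flat]$ vanishes off $\mathcal A$. Thus $\mathbb E(Z[F^\flat]-\mathbf 1_{\mathcal A})^2\to0$. ◇

*Proof of Lemma 3.5.* This is the classical minimum modulus argument. By Jensen's formula, $P$ has $n\le5\gamma$ zeros $\lambda_i$ in $|\lambda|\le2$. Write $P=P_1\prod_i(\lambda-\lambda_i)$. Then $|P_1|\le e^\gamma$ on $|\lambda|\le3$, and $|P_1(0)|\ge2^{-n}e^{-\gamma}$.

Harnack's inequality for $\gamma-\ln|P_1|$ on $|\lambda|<2$ gives $|P_1|\ge e^{-C\gamma}$ on the unit disc. By Chebyshev's theorem, a monic polynomial of degree $n$ reaches modulus $(4k)^{-n}$ on every interval of length $1/k$. ◇

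## 5. The problem with smaller groups.

We do not claim that (1.1) is sharp. It is natural to expect the following statement, which we have not proved.

**Conjecture 5.1.** *For every $p\in[1,\infty)$, Theorems 1.1 and 1.2 remain true when (1.1) is replaced by $N/k\to\infty$.*

Theorem 2.1 and Proposition 3.2 already cover this whole range, so the conjecture reduces to the existence statement of Proposition 3.1. Our proof of it uses (1.1) only through (3.3).

The groups left behind at the first step may have deviations of order $(k/d)\,w_*$, up to logarithmic factors. For $p=1$ they are harmless once $d$ exceeds a power of $\ln k$. For $p>1$ the sum (3.6) forces $d\ge k^{1-1/p}$. Reaching smaller groups requires a better bound on these exceptional deviations.

**Remark: The normalization.** Theorem 1.2 determines $H_{(1)}$ up to a factor $1+o(1)$. Replacing $\Xi_N$ by an explicit quantity would require precision $1+o(1/k)$. We have not determined the fluctuations on that scale.

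## References.

[BBGN] B. Balle, J. Bell, A. Gascón and K. Nissim, Private summation in the multi-message shuffle model, *Proc. ACM CCS* (2020).

[BFM] H. Bauke, S. Franz and S. Mertens, Number partitioning as a random energy model, *J. Stat. Mech.*, P04003 (2004).

[BLR] F. Bencs, K. Liu and G. Regts, On zeros and algorithms for disordered systems: mean-field spin glasses, arXiv:2507.15616.

[BCMN] C. Borgs, J. Chayes, S. Mertens and C. Nair, Proof of the local REM conjecture for number partitioning I, II, *Random Structures Algorithms* **34** (2009).

[BCP] C. Borgs, J. Chayes and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms* **19**, 247–288 (2001).

[BK1] A. Bovier and I. Kurkova, Poisson convergence in the restricted $k$-partitioning problem, arXiv:cond-mat/0409532.

[BK2] A. Bovier and I. Kurkova, Local energy statistics in disordered systems: a proof of the local REM conjecture, *Commun. Math. Phys.* **263** (2006).

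[EM] L. Eldar and S. Mehraban, Approximating the permanent of a random matrix with vanishing mean, *Proc. FOCS* (2018).

[FJ] A. Frieze and S. Janson, Perfect matchings in random $s$-uniform hypergraphs, *Random Structures Algorithms* **7** (1995).

[HN] Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.

[Hö] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[JKV] A. Johansson, J. Kahn and V. Vu, Factors in random graphs, *Random Structures Algorithms* **33** (2008).

[Mer] S. Mertens, Random costs in combinatorial optimization, *Phys. Rev. Lett.* **84**, 1347–1350 (2000).

[Pi] B. Pittel, Perfect partitions of a random set of integers, arXiv:2210.00656.

[RA] A. Ruzmaikina and M. Aizenman, Characterization of invariant measures at the leading edge for competing particle systems, *Ann. Probab.* **33** (2005).
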